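# One-Class Cascades and the Number of Jumps in $S_N$-invariant Annealing Problems

Claude

*Autonomous unpublished manuscript*

We study annealing for $S_N$-invariant constrained optimization problems as the number $N$ of classes varies, with each optimization step carried out by gradient ascent. We prove that the total number of times a class jumps by at least a fixed distance is $O(N)$. This holds on bounded parameter intervals for generic problems while the classes stay in a compact set. It also holds for the Information Distortion problem with any strictly positive data, away from finitely many parameter values. We show that slow annealing leaves a nondegenerate symmetry breaking bifurcation of three or more equal classes by separating exactly one class. Under explicit regularity and sign conditions these events form, for large $N$, a cascade of $\kappa N+O(1)$ bifurcations governed by a rate-independent evolution. The conditions hold just past the first bifurcation for almost every data set with two stimuli, so the linear bound is sharp. For almost every $2\times2$ data set they hold on every bounded parameter interval.

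## 1. INTRODUCTION

We ask how the solutions found by annealing in the problem

$$\max F(z,\beta)=\frac1N\sum_{\nu=1}^N f(z_\nu,\beta)\quad\text{subject to}\quad \frac1N\sum_{\nu=1}^N z_\nu=\mathbf 1 \tag{1}$$

depend on the number $N$ of classes. Here $f$ is smooth on $\Omega\times\mathbf R$, the open set $\Omega\subset\mathbf R^K$ contains $\mathbf 1=(1,\dots,1)$, and $z_\nu\in\Omega$ describes class $\nu$. With $z_\nu=Nq^\nu$ these are the $S_N$-invariant problems of Parker and Gedeon [14]. Their main example, the Information Distortion problem, has this form with $f$ independent of $N$.

Parker and Gedeon observed numerically that symmetry is lost along the chain $S_N\to S_{N-1}\to\cdots$, and left the absence of the groups $S_m\times S_n$ unexplained. They asked whether $N$ classes produce only $N-1$ bifurcations, and whether some bifurcating branch always contains local maximizers. Later work [1, 7, 13] refines the description of individual bifurcations. We follow the annealing path through many bifurcations, with estimates uniform in $N$.

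Our first result explains the selection of $S_{N-1}$. Suppose that a group of $M\geq3$ equal classes loses stability and that a certain cubic coefficient is nonzero. Then there is no nearby local maximizer past the bifurcation, and slow annealing leaves along the orbit on which exactly one class separates (Theorem 5). For almost every Information Distortion data set this describes the first bifurcation, for every $N\geq3$.

Our second result describes what follows when $N$ is large. A scalar, the *relief*, decides whether the departure of one class restores the stability of the others. Assume that it is positive, that only one group is critical at a time, and that the other regularity conditions of Definition 10 hold. Then slow annealing passes through $\kappa N+O(1)$ bifurcations, each of which transfers one class (Theorem 11). The constant $\kappa$ is computed from an evolution that does not involve $N$, and it can exceed 1.

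Our third result bounds the whole path, including jumps in which many classes move together. On a bounded parameter interval, the total number of class displacements of size at least $\delta$ is at most $C(\delta)N$ (Theorem 16). The bound needs compactness and a rigidity condition. We verify rigidity for generic $f$. For every strictly positive Information Distortion data set we verify both conditions, away from finitely many values of $\beta$ (Theorem 19). We know of no earlier bound of this kind for $K>1$.

Several ingredients have scalar precedents. The $S_M$ normal form and the attracting role of its one-class axes are classical [6, 9]. For $K=1$, problem (1) includes chains of bistable springs. These switch one at a time [15], and Mielke and Truskinovsky [11] proved a rate-independent limit for piecewise quadratic wells. Fiedler, Haugland, Kemeth and Krischer [5] studied single "rebels" passing between two large clusters in the cubic normal form. We use their idea of treating the moving class as weightless. Our rigidity condition is related to the nondegeneracy condition of Andrews and Ball [2]. Without such a condition, even the scalar flow with $N=\infty$ can fail to converge [12].

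The rest of this section defines the main example and the algorithm. Section 2 collects the results we cite. Sections 3, 4 and 5 prove the three results above, Section 6 applies them to Information Distortion, and Section 7 summarizes what is and is not settled.

### 1.1. The Information Distortion Problem

Let $p(x,y)>0$ be the joint law of a stimulus $X$ and a response $Y$ on finite sets, where $Y$ has $K$ values. The problem is to maximize $H(Z|Y)+\beta I(X;Z)$ over conditional probabilities $q(\nu|y)$ with $N$ classes. For $z\in\Omega=(0,\infty)^K$ put

$$m(z)=\sum_y p(y)z_y,\qquad \pi_y(z)=\frac{p(y)z_y}{m(z)},\qquad r_x(z)=\sum_y p(x|y)\pi_y(z).$$

If $z_\nu=Nq(\nu|\cdot)$, then $\pi(z_\nu)$ and $r(z_\nu)$ are the laws of $Y$ and $X$ in class $\nu$. The objective equals $\log N+F$, where

$$f(z,\beta)=-\sum_y p(y)z_y\log z_y+\beta\, m(z)\sum_x r_x(z)\log\frac{r_x(z)}{p(x)}. \tag{2}$$

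### 1.2. Annealing

Fix a smooth field $A(z)$ of symmetric positive definite matrices on $\Omega$. The *ascent flow* is

$$\dot z_\nu=A(z_\nu)\big(\nabla f(z_\nu,\beta)-\lambda\big),\qquad \lambda=\Big(\sum_\nu A(z_\nu)\Big)^{-1}\sum_\nu A(z_\nu)\nabla f(z_\nu,\beta). \tag{3}$$

It is the gradient flow of $F$ on the constraint space for the metric $\frac1N\sum A(z_\nu)^{-1}$. Its hyperbolic sinks are the nondegenerate local maximizers of (1). For (2) we always use the Fisher metric, $A(z)=\operatorname{diag}(z_y/p(y))$.

The following is the basic algorithm of [14], with (3) as its optimizer.

**Algorithm 1.** *Fix $\beta_{\max}$, a step $h>0$ and an amplitude $\eta>0$. Let $\xi^1,\xi^2,\dots$ be independent random vectors with a common density on the unit ball of $\{\sum\xi_\nu=0\}$. Start at $\beta_0=0$ from the uniform solution $z_\nu=\mathbf 1$. For $\beta_n=nh\leq\beta_{\max}$, add $\eta\xi^n$ to the previous output, follow (3) at $\beta_n$, and output the limit. Stop if there is no limit.*

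A statement holds for *slow annealing* if its probability tends to 1 when, for fixed $N$, first $\eta\to0$ and then $h\to0$.

## 2. PRELIMINARIES

### 2.1. Notation

The symbols $\nabla f$, $d^2f$ and $d^3f$ denote derivatives in $z$. We write $\sigma(z,\beta)$ for the largest eigenvalue of $A(z)\,d^2f(z,\beta)$. It is real, and it is negative exactly when $d^2f$ is negative definite. A *continuum* is a compact connected set. Outputs of Algorithm 1 are described up to relabelling of the classes.

### 2.2. Center Manifolds

**Theorem 2** ([16], Chapter 5). *Let a smooth vector field have an equilibrium with no eigenvalue in the open right half-plane. In a small neighborhood there are a locally invariant $C^4$ manifold $W$, tangent to the center space, and a $C^1$ retraction $\Pi$ onto $W$, whose derivative at the equilibrium is the spectral projection. The map $\Pi$ sends orbits to orbits, and*

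$$|z(t)-\Pi z(t)|\leq Ce^{-ct}|z(0)-\Pi z(0)|$$

*while the orbit remains in the neighborhood. Every orbit that remains there for all $t\leq0$ lies in $W$.*

Parameters are treated as additional variables. Both $W$ and $\Pi$ are unique once the field has been cut off. An invariant cutoff therefore makes them equivariant under a finite symmetry group.

### 2.3. Finiteness Theorems

**Theorem 3** (Ax [3]). *Let $L_1,\dots,L_n$, with $n\geq1$, be analytic functions of one variable that are linearly independent over $\mathbf Q$ modulo constants. Then $\mathbf C(L_1,\dots,L_n,e^{L_1},\dots,e^{L_n})$ has transcendence degree at least $n+1$ over $\mathbf C$.*

We call a set *definable* if it is definable in the real field with exponentiation. This structure is o-minimal [18] and has analytic cell decomposition; see [4]. We use three consequences. A countable definable set is finite. The finite members of a definable family have bounded cardinality. An infinite definable set contains a nonconstant analytic arc.

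## 3. SYMMETRY BREAKING BIFURCATIONS

In this section $N$ is fixed.

**Definition 4.** An equilibrium $z^*$ of (3) at $\beta^*$ is a *simple symmetry breaking point* if the following hold.

1. $z_1^*=\dots=z_M^*$ with $M\geq3$.
2. The Hessian of $F$ on the constraint space is negative semidefinite, with kernel $\{(u_1v,\dots,u_Mv,0,\dots,0):\sum u_i=0\}$ for some $v\neq0$.
3. $d^3f(z_1^*,\beta^*)[v,v,v]\neq0$.

The kernel in condition 2 is the one found in [14, Theorem 11]. With $A=A(z_1^*)$, put $\ell(w)=v^TA^{-1}w$. Normalize $v$ so that $\ell(v)=1$ and $d^3f[v,v,v]>0$. The Hessian is nondegenerate on $\operatorname{Fix}(S_M)$, so $z^*$ continues to a branch $z^*(\beta)$ there. Write $\sigma(\beta)=\sigma(z_1^*(\beta),\beta)$.

**Theorem 5.** *Let $(z^*,\beta^*)$ be a simple symmetry breaking point.*

1. *At $\beta^*$, exactly one nonconstant orbit $\Gamma$ tends to $z^*$ as $t\to-\infty$ and satisfies $z_2=\dots=z_M$. On it $z_1\neq z_2$, and all equalities among the classes other than the first persist.*
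2. *Let $U$ be an open set meeting $\Gamma$, and let $\gamma>0$. There is $\delta>0$ such that an orbit enters $U$ whenever $|z(0)-z^*|+|\beta-\beta^*|<\delta$, $\sigma(\beta)\geq0$, and*
$$\min_{2\leq i\leq M}\ell\big(z_1(0)-z_i(0)\big)\geq\gamma\max_{i,j\leq M}|z_i(0)-z_j(0)|>0. \tag{4}$$
3. *Near $(z^*,\beta^*)$, no equilibrium with $\sigma(\beta)>0$ is a local maximizer.*
4. *If $\sigma'(\beta^*)\neq0$, the bifurcating branch with symmetry $S_m\times S_n$, $m+n=M$, is transcritical whenever $m\neq n$.*

**Proof.** The linearization is self-adjoint in the metric of the flow. Its spectral projection sends a displacement $w$ to the kernel vector with coordinates $u_i=\ell(w_i)-\frac1M\sum_{j\leq M}\ell(w_j)$. We use these coordinates on $W$.

The standard representation of $S_M$ has, up to scale, one linear and one quadratic equivariant. Thus on $W$

$$\dot u_i=\sigma(\beta)u_i+b(\beta)\big(u_i^2-|u|^2/M\big)+R_i(u,\beta),$$

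where $R$ is equivariant and $d_uR=O(|u|^2)$. Substituting $z_i=z_i^*+u_iv$ in (3) and projecting gives $b(\beta^*)=\frac12d^3f[v,v,v]>0$. Since $R_i-R_j$ vanishes where $u_i=u_j$,

$$\frac{d}{dt}(u_i-u_j)=(u_i-u_j)\big[\sigma+b\,(u_i+u_j)+O(|u|^2)\big]. \tag{5}$$

An orbit tending backward to $z^*$ lies in $W$. On the line $u=((M-1)x,-x,\dots,-x)$ at $\beta^*$, equation (5) reads $\dot x=b(M-2)x^2+O(x^3)$. This gives exactly one such orbit. Permutations that fix $z^*$ and the first $M$ labels act trivially on the kernel, so they fix $W$ pointwise. This proves part 1.

For part 2, let $\bar z$ be the $S_M$-average of $z(0)$. The $u$-coordinate of $\Pi\bar z$ is zero by equivariance. Since $\Pi$ is $C^1$, the coordinates of $\Pi z(0)$ are $\ell(z_i(0)-\bar z_i)+o(1)|z(0)-\bar z|$ as $\delta\to0$. Relabel so that $u_1>u_2\geq\dots\geq u_M$. This order is preserved by (5). Put

$$g_1=u_1-u_2,\qquad g_2=u_2-u_M,\qquad s=g_1+g_2.$$

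By (4), initially $g_2/g_1\leq C/\gamma$.

From $\sum u_i=0$ and $M\geq3$ we get $u_1+u_2\geq u_1/2\geq s/(2M)$. Hence, while $s$ is below a small fixed $s_0$, equation (5) gives

$$\dot g_1\geq csg_1,\qquad \frac{d}{dt}\frac{g_2}{g_1}\leq-cs\,\frac{g_2}{g_1},\qquad \frac{\dot s}{s}\leq\sigma+Cs. \tag{6}$$

By the first inequality, $s$ reaches $s_0$. Let $s_1=\max(\sigma,s(0))$. While $s\geq s_1$, the third inequality gives $\dot s/s\leq(C+1)s$. So $\int s\,dt\geq(C+1)^{-1}\log(s_0/s_1)$ by the time $s=s_0$. At that time the second inequality yields

$$g_2/g_1\leq(C/\gamma)(s_1/s_0)^{c'}$$

with $c'>0$, and this tends to zero with $\delta$.

By Theorem 2, the original orbit therefore passes arbitrarily close to the point of $\Gamma$ where $s=s_0$. Choose $s_0$ so small that this point precedes a point of $\Gamma\cap U$. Continuous dependence on a finite time interval proves part 2.

For part 3, a nearby equilibrium lies in $W$. After ordering its coordinates, $g_1=0$ by (6). By (5), its eigenvalue transverse to $u_1=u_2$ is at least $\sigma+cs>0$.

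For part 4, let $m$ coordinates equal $nx$ and let $n$ coordinates equal $-mx$. The equation for a nonzero equilibrium becomes $\sigma(\beta)+b(n-m)x+O(x^2)=0$, so $d\beta/dx\neq0$ at $x=0$. □

**Corollary 6.** *Suppose that slow annealing follows $z^*(\beta)$ until a step with $\sigma(\beta_n)\geq0$, where $\beta_n\to\beta^*$ as $h\to0$. Then it leaves along $\Gamma$. If $\Gamma$ converges to a hyperbolic sink, the output is the continuation of that sink.*

**Proof.** The step starts near $z^*$, and the differences among its first $M$ classes are $\eta(\xi_i^n-\xi_j^n)$. The probability that (4) holds after relabelling does not depend on $h$ or $\eta$. It tends to 1 as $\gamma\to0$, because $\xi^n$ has a density. Apply Theorem 5(2), taking for $U$ a small neighborhood of the sink in the last assertion. □

**Remark 7.** Theorem 5(4) contradicts [14, Theorem 18], which asserts that all these branches are degenerate. Formula (39) of that paper gives the quadratic coefficients as $(\delta_{ijk}-1)d^3f[v,v,v]$. They vanish for $i=j=k$, but equivariance does not force the others to vanish. This quadratic term is what selects a single class.

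## 4. CASCADES

We now determine where $\Gamma$ ends when $N$ is large, and then iterate.

### 4.1. States and Relief

A *state* at $\beta$ consists of distinct *phases* $a_1,\dots,a_R\in\Omega$, weights $\theta_j\geq0$ with sum 1, and a multiplier $\lambda$, such that

$$\nabla f(a_j,\beta)=\lambda\quad(1\leq j\leq R),\qquad \sum_j\theta_ja_j=\mathbf 1. \tag{7}$$

If $N\theta$ is integral, placing $N\theta_j$ classes at $a_j$ gives an equilibrium of (3). A class of zero weight would move according to

$$\dot y=A(y)\big(\nabla f(y,\beta)-\lambda\big). \tag{8}$$

Suppose that $\sigma(a_i,\beta)=0$ is a simple eigenvalue whose eigenvector $v$ satisfies $d^3f[v,v,v]\neq0$. Then $a_i$ is a saddle-node of (8), and we call it a *fold*. Exactly one nonconstant orbit, the *escape orbit*, tends to it as $t\to-\infty$.

**Definition 8.** A state is *stable* if $\sigma(a_j,\beta)<0$ for all $j$. It is *marginal, with source $i$ and target $k$*, if $\theta_i>0$, the phase $a_i$ is a fold, $\sigma(a_j,\beta)<0$ for $j\neq i$, and the escape orbit converges to $a_k$.

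The target may have weight zero. In both cases (7) can be solved smoothly for $a(\theta,\beta)$ and $\lambda(\theta,\beta)$ near the given state. To see this, write $B_j=d^2f(a_j,\beta)$ and suppose $B_jw_j=\mu$ for all $j$, with $\sum\theta_jw_j=0$. Then $\sum\theta_jw_j^TB_jw_j=0$, so $\mu=0$. Hence $w_j=0$ wherever $B_j$ is nonsingular, and the constraint removes the remaining $w_i$.

We write $z^N(\theta,\beta)$ for the associated equilibrium of (3). For a marginal state let $e=e_k-e_i$, abbreviate $\sigma(\theta,\beta)=\sigma(a_i(\theta,\beta),\beta)$, and define the *relief*

$$\Lambda=-\frac{d}{ds}\Big|_{s=0}\sigma(\theta+se,\beta). \tag{9}$$

It is positive when moving weight from the source to the target stabilizes the source to first order.

**Lemma 9.** *Each marginal state has a neighborhood $V$ of its $(\theta,\beta)$ and an $N_0$ with the following property. Let $N\geq N_0$ and $(\theta',\beta')\in V$, where $N\theta'$ is a vector of nonnegative integers and $\sigma(\theta',\beta')=0$. Then $z^N(\theta',\beta')$ is a simple symmetry breaking point, and its orbit $\Gamma$ converges to $z^N(\theta'+e/N,\beta')$.*

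**Proof.** Definition 4 holds by continuity, with $M=N\theta_i'\geq3$.

Consider $R+1$ points $a_1,\dots,a_R,y$. Give the first $R$ the weights $\theta'-\varepsilon e_i$, and give $y$ the weight $\varepsilon$. Let them move by (3), with weighted sums in the formula for $\lambda$, and eliminate $a_i$ using the constraint. This system has fixed dimension and is smooth in $(\theta',\beta',\varepsilon)$. For $\varepsilon=1/N$, after points of weight zero are discarded, it is (3) restricted to the subspace where one class has left group $i$.

At the parameter $(\theta,\beta,0)$, the points of weight zero do not affect the others. The phases of positive weight rest at a hyperbolic sink, because their constrained Hessian is negative definite. Those of weight zero are stable, and $y$ obeys (8). So the equilibrium with $y=a_i$ is a saddle-node with all other eigenvalues negative. The equilibrium with $y=a_k$ is a hyperbolic sink, and the escape orbit joins the two.

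For nearby parameters the center manifold of the saddle-node carries a scalar equation $\dot x=P(x)$, with $P''>0$ on a fixed interval $[-x_0,x_0]$. At the parameter $(\theta',\beta',1/N)$, the symmetry breaking point is a double zero of $P$ near 0. Hence $P>0$ from that zero to $x_0$, and an orbit leaving the zero reaches $x_0$. By the uniqueness in Theorem 5(1), this orbit is $\Gamma$.

By continuous dependence, the orbit then converges to the continuation of the sink. The point with phases $a(\theta'+e/N,\beta')$ and $y=a_k$ is an equilibrium close to that sink, so it is the continuation. □

### 4.2. The Limit of Many Classes

**Definition 10.** A *regular evolution* on $[0,\beta_{\max}]$ is given by a partition into finitely many closed intervals and a continuous curve of states on each, with the following properties.

1. On each interval every state is stable, or is marginal with positive relief. The source and target are fixed on that interval.
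2. On an interval starting at $b$, we have $\theta(\beta)=\theta(b)+\varphi(\beta)e$. Here $\varphi(b)=0$, and $\varphi$ is nondecreasing and is constant on every interval of stable states.
3. The initial state is uniform and stable. At interior partition points the state is stable and is unchanged, except that phases of weight zero may be added.

The *total transfer* $\kappa$ is the sum of the increments of $\varphi$ over the intervals.

Thus weight moves only while the source is critical, and only as fast as is needed to keep $\sigma\leq0$. This rule is rate-independent and does not involve $N$.

**Theorem 11.** *Suppose that there is a regular evolution on $[0,\beta_{\max}]$ with total transfer $\kappa$. There are $C$ and $N_0$ such that, for $N\geq N_0$, slow annealing has the following properties.*

1. *Every output is a nondegenerate local maximizer. The positions and relative sizes of its groups of equal classes are within $C/N$ of the phases and weights of the evolution.*
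2. *Every step either stays on the current branch, or passes a symmetry breaking point and transfers exactly one class from the source to the target.*
3. *The number of transfers differs from $\kappa N$ by at most $C$.*

**Proof.** We use induction over the intervals of the partition. Assume that the weights at the left endpoint are correct to within $C_0/N$.

The solution $a(\theta,\beta)$ extends to a tube around the evolution, in which all phases other than the source are stable. Let $L$ be a Lipschitz constant for $\sigma(\theta,\beta)$. By compactness we can shrink the tube and choose $\varepsilon_0,\Lambda_0>0$ so that

$$\partial_e\sigma\leq-\Lambda_0\quad\text{wherever}\quad\sigma\geq-\varepsilon_0. \tag{10}$$

Suppose that the output at $\beta_n$ is $z^N(\theta',\beta_n)$, with $\sigma(\theta',\beta_n)<0$ and $|\theta'-\theta(\beta_n)|=O(1/N)$. There are two cases.

If $\sigma(\theta',\beta_{n+1})<0$, then $z^N(\theta',\beta_{n+1})$ is a sink. In the subspace where the groups remain intact it attracts a neighborhood of uniform size, even when $\sigma$ is close to zero. For small $h$ the previous output therefore lies in its basin. The basin in the full space is open, so for small $\eta$ this sink is the next output.

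If $\sigma(\theta',\beta_{n+1})\geq0$, then $\sigma(\theta',\beta')=0$ for some intermediate $\beta'$. For large $N$ such a point is close to a marginal state of the evolution, so Lemma 9 applies. Finitely many of its neighborhoods suffice. By (10), the end point of $\Gamma$ has $\sigma\leq-\Lambda_0/N$ and is a sink of the full flow. For fixed $N$ the relevant points $(\theta',\beta')$ form a compact set, so Corollary 6 applies uniformly. With probability tending to 1, the output is $z^N(\theta'+e/N,\beta_{n+1})$. There $\sigma\leq Lh-\Lambda_0/N<0$.

It remains to propagate the $O(1/N)$ estimate. Let $J_n$ be the number of transfers made so far in this interval, and put

$$D_n=J_n/N-\varphi(\beta_n),\qquad D'=J_n/N-\varphi(\beta_{n+1}),\qquad C_1=(LC_0+1)/\Lambda_0.$$

Then $\theta'$ is within $C_0/N$ of $\theta(\beta_{n+1})+D'e$.

If $D'>C_1/N$, then (10) gives $\sigma(\theta',\beta_{n+1})<0$, and no transfer occurs.

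Suppose instead that $D'<-C_1/N$ and that $\varphi$ increased during the step. The evolution was then marginal somewhere in the step, so $\sigma(\theta(\beta_{n+1}),\beta_{n+1})\geq-1/N$ for small $h$. Now (10) gives $\sigma(\theta',\beta_{n+1})>0$, and a transfer occurs.

For small $h$, the function $\varphi$ increases by at most $1/N$ in a step. These two observations therefore give $|D_n|\leq(C_1+1)/N$ for all $n$. This proves the estimates and closes the induction. The number of transfers is bounded independently of $h$, so their failure probabilities have a sum tending to zero. □

**Corollary 12.** *Suppose that the uniform state is stable for $0\leq\beta<\beta^*$, with $\beta^*>0$. Suppose that at $\beta^*$ it is marginal, with a target of weight zero, and that $\Lambda>0$ and $\partial_\beta\sigma>0$. Then there is a regular evolution up to some $\beta_{\max}>\beta^*$, with $\varphi'>0$ past $\beta^*$. For large $N$, slow annealing passes through the isotropy groups*

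$$S_N\to S_{N-1}\to S_{N-2}\times S_2\to\dots\to S_{N-n}\times S_n,\qquad n=\kappa N+O(1),\quad\kappa>0.$$

**Proof.** Solve $\sigma(\theta+\varphi e,\beta)=0$ for $\varphi(\beta)$. Its derivative at $\beta^*$ is $\partial_\beta\sigma/\Lambda>0$. The escape orbit persists, by the proof of Lemma 9 with $\varepsilon=0$. Insert the empty target slightly before $\beta^*$, set $\varphi=0$ up to $\beta^*$, and apply Theorem 11. □

**Remark 13.** If $\Lambda<0$, Lemma 9 shows that $\Gamma$ ends at an unstable equilibrium. The sign condition is therefore essential.

The total transfer can exceed 1. Take $K=1$ and $f=u^2/2-u^4/4$, where $u=z-1-\cos\beta$. The folds are $u=\mp1/\sqrt3$, with targets $u=\pm2/\sqrt3$. The weight of the upper phase is pushed between $\frac13-\frac{\cos\beta}{\sqrt3}$ and $\frac23-\frac{\cos\beta}{\sqrt3}$. On $[0,2\pi]$ this gives $\kappa=\sqrt3$. So $N-1$ is not an upper bound in the class (1).

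## 5. THE NUMBER OF JUMPS

We now drop all assumptions on the type of bifurcation and on the number of classes that move together. We show that moving $n$ classes a fixed distance must increase $F$ by an amount of order at least $n/N$. The obstacle is a curve of equilibria, along which classes could drift at almost no gain.

### 5.1. A Linear Bound

**Definition 14.** A value $\beta$ is *rigid* if the following hold.

1. For each compact $Q\subset\Omega$, the number of solutions of $\nabla f(z,\beta)=\lambda$ in $Q$ is bounded independently of $\lambda$.
2. For each fixed vector $\theta$ of positive weights, $\lambda$ is constant on every continuum of states (7).

**Lemma 15.** *Let $Q\subset\Omega$ be compact, let $I$ be a compact set of rigid values, and let $\delta>0$. There is $c>0$, independent of $N$, with the following property. If $\beta\in I$ and an orbit segment of (3) in $Q^N$ displaces $n$ classes by at least $\delta$, then $F$ increases along it by at least $cn/N$.*

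**Proof.** Otherwise there is a sequence of segments, with varying $N$ and $n\geq1$, whose gains are $o(n/N)$. We may assume that their parameters converge to some $\beta\in I$. The multipliers and velocities are uniformly bounded. Write $p_\nu=\nabla f(z_\nu)-\lambda$, so that

$$\dot F=E:=\frac1N\sum_\nu p_\nu^TA(z_\nu)p_\nu. \tag{11}$$

We first record a crossing estimate. Fix $\lambda_0$, and choose $\rho>0$ so that the closed balls of radius $2\rho$ about the solutions of $\nabla f(z,\beta)=\lambda_0$ in $Q$ are disjoint. On the part of $Q$ outside the open balls of radius $\rho$, we have $|\nabla f-\lambda_0|\geq3\gamma$ for some $\gamma>0$. Far along the sequence, a class in that region has $|p_\nu|\geq\gamma$ whenever $|\lambda-\lambda_0|\leq\gamma$. Also $p_\nu^TAp_\nu\geq c|p_\nu||\dot z_\nu|$. Hence:

($*$) *A class that travels a length $\rho$ outside the smaller balls while $|\lambda-\lambda_0|\leq\gamma$ contributes at least $c\gamma\rho/N$ to the gain.*

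Suppose first that the oscillation of $\lambda$ on the segments tends to zero. Along a subsequence, $\lambda$ then tends uniformly to a constant $\lambda_0$. Take $\rho<\delta/4$. Each of the $n$ displaced classes either avoids the smaller balls or crosses one of the surrounding annuli. By ($*$) the gain is at least $c\gamma\rho\,n/N$, a contradiction.

We may therefore assume that the oscillation of $\lambda$ is at least $\gamma_0>0$. The gains tend to zero, since $n\leq N$. The multiplier in (3) minimizes (11) over $\lambda$, so it contributes nothing when $E$ is differentiated. It follows that $|\dot E|\leq CE$. Differentiating the formula for $\lambda$ gives $|\dot\lambda|\leq C\sqrt E$. Both constants are independent of $N$.

By the Cauchy–Schwarz inequality, the durations of the segments tend to infinity. On any unit time interval $\max E\leq C\int E\,dt$, so $E\to0$ uniformly on the segments.

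Let $\mu(t)=\frac1N\sum\delta_{z_\nu(t)}$. Consider all limits of $(\mu(t),\lambda(t))$ along subsequences, with arbitrary choices of times. Each limit measure has mean $\mathbf 1$ and is supported where $\nabla f(\cdot,\beta)$ equals the limit multiplier. By rigidity, its number of atoms is bounded. Choose a subsequence and times for which this number is largest. Call the limit $\sum_{j\leq R}\theta_j\delta_{a_j}$, with $\theta_j>0$ and multiplier $\lambda_0$.

Choose $\rho$ and $\gamma<\gamma_0/3$ as in ($*$). From each chosen time, follow the segment forward or backward until $|\lambda-\lambda_0|$ first equals $\gamma$. By ($*$), the fraction of classes that cross an annulus on this subsegment tends to zero.

Every limit measure along the subsegments therefore has mass $\theta_j$ in the closed $2\rho$-ball about $a_j$. By the maximality of $R$, this mass is a single atom. So every such limit is a state with the same weights $\theta$.

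The curves $(\mu(t),\lambda(t))$ on the subsegments are continua in a compact metric space. A subsequence converges in the Hausdorff metric to a continuum. This is a continuum of states with weights $\theta$, on which $|\lambda-\lambda_0|$ takes both values 0 and $\gamma$. That contradicts rigidity. □

A *$\delta$-jump* is a pair $(n,\nu)$ such that the positions of class $\nu$ in outputs $n-1$ and $n$ of Algorithm 1 differ by at least $\delta$.

**Theorem 16.** *Let $Q\subset\Omega$ be compact, let $I\subset[0,\beta_{\max}]$ be a compact set of rigid values, and let $\delta>0$. There is $C$ such that the following holds for all $N$, all $h$, and all $\eta\leq\min(h,\delta/4)$. Every run of Algorithm 1 whose classes remain in $Q$ has at most $CN$ $\delta$-jumps with $\beta_n\in I$.*

**Proof.** On $Q^N\times[0,\beta_{\max}]$, the function $F$ is bounded independently of $N$. The steps in $\beta$ change it by at most $\beta_{\max}\sup|\partial_\beta f|$ in total. The perturbations change it by at most a constant times $\eta\beta_{\max}/h$. Hence the gains of all the ascent steps have a bounded sum.

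In a $\delta$-jump the flow displaces the class by at least $\delta/2$ at all sufficiently late times. By Lemma 15, a step with $\beta_n\in I$ and $j$ such jumps gains at least $cj/N$. Summing over the steps proves the theorem. □

In particular, the number of these steps that move $\varepsilon N$ classes by at least $\delta$ is at most $C/\varepsilon$.

### 5.2. A Generic Problem

**Theorem 17.** *For every smooth $f_0$ there is a residual set of $g\in C^\infty(\Omega)$ such that every $\beta$ is rigid for $f(z,\beta)=f_0(z,\beta)+g(z)$.*

**Proof.** We use multijet transversality [8]. A condition on the jets of $g$ at finitely many distinct points fails for residual $g$ if its codimension exceeds the number of free parameters, including the points.

The jets of function germs with a critical point of infinite multiplicity lie in algebraic sets whose codimension tends to infinity with the order of the jet [17]. So for residual $g$, all critical points of $f(\cdot,\beta)-\lambda\cdot z$ have finite multiplicity, for all $\lambda$ and $\beta$. A finite map germ has locally bounded fibers [8, Chapter VII]. Compactness now gives condition 1 of Definition 14.

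Suppose that condition 2 fails with $R$ phases. No point of the continuum is isolated, so the Jacobian of (7) in $(a,\lambda)$ is singular all along it. Choose $R+1$ states on it with different multipliers. Their $R(R+1)$ phases are distinct points.

The common pair $(\theta,\beta)$ supplies $R$ parameters. Each state supplies $RK$ more: $(R-1)K$ for its phases and $K$ for its multiplier. Each state imposes $RK$ conditions on the gradients of $g$. It imposes one further condition on the Hessians, since the Jacobian determinant is a polynomial that is nonzero when every $B_j=-I$. The codimension $(R+1)(RK+1)$ exceeds the number $R+(R+1)RK$ of parameters. Intersecting the resulting residual sets over $R$ completes the proof. □

## 6. APPLICATION TO INFORMATION DISTORTION

Data sets form a finite-dimensional family, so Theorem 17 says nothing about (2) itself. We need a separate argument. For (2), the flow (3) becomes

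$$\frac{d}{dt}\log z_{\nu y}=-\log z_{\nu y}+\beta\sum_xp(x|y)\log\frac{r_x(z_\nu)}{p(x)}-\tilde\lambda_y,\qquad \tilde\lambda_y=1+\frac{\lambda_y}{p(y)}. \tag{12}$$

The next proof uses Ax's theorem to control equations with real powers, an idea found in the work of Zilber [19].

**Lemma 18.** *For every strictly positive data set, all but finitely many $\beta\geq0$ are rigid.*

**Proof.** Fix $\beta$. Suppose that $\nabla f(z,\beta)=\lambda$ has infinitely many solutions for some fixed $\lambda$, or that (7) does for some fixed positive $\theta$. The solution set is definable, so it contains a nonconstant analytic arc.

In the first case let the functions $\zeta_a$ be the $z_y$, and let the $\omega_b$ be the $r_x(z)$. In the second case let them be the ratios $a_{jy}/a_{1y}$ and $r_x(a_j)/r_x(a_1)$. There the constraint expresses all phases rationally in the $\zeta_a$. In both cases the $\zeta_a$ are not all constant, and the $\omega_b$ are rational functions of them. By (12),

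$$\log\zeta_a=\beta\sum_bc_{ab}\log\omega_b+\text{const}, \tag{13}$$

where the $c_{ab}$ lie in the countable field $\mathbf k$ generated by the $p(x|y)$.

From these logarithms choose a $\mathbf Q$-basis $L_1,\dots,L_n$ modulo constants, beginning with a basis $L_1,\dots,L_{n_1}$ chosen from the $\log\zeta_a$. All the $e^{L_i}$ are algebraic over $\mathbf C(e^{L_1},\dots,e^{L_{n_1}})$. Equation (13) gives

$$L_i=\beta\sum_{j\leq n}M_{ij}L_j+\text{const},\qquad i\leq n_1,$$

with $M_{ij}\in\mathbf k$. Let $M'$ be the leading $n_1\times n_1$ block.

If $I-\beta M'$ is invertible, then $L_1,\dots,L_{n_1}$ are affine functions of the remaining $L_j$. The field in Theorem 3 then has transcendence degree at most $n_1+(n-n_1)=n$, which is impossible. So $\beta$ is algebraic over $\mathbf k$.

The finite solution sets of $\nabla f=\lambda$ have at most $R_0$ points, for some $R_0$. The set of $\beta$ for which this equation, or a system (7) with $R\leq R_0$, has infinitely many solutions is definable. We have shown that it is countable, so it is finite. Every other $\beta$ is rigid. □

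**Theorem 19.** *Consider the Information Distortion problem with strictly positive data, at least two stimuli and two responses, and the Fisher metric.*

1. *For every data set there is a finite set $\mathcal E$ with the following property. For each $\delta>0$ and each compact $I\subset[0,\beta_{\max}]\setminus\mathcal E$, there are $C,\eta_0>0$ such that, for all $N$, $h$ and $\eta\leq\min(h,\eta_0)$, Algorithm 1 makes at most $CN$ $\delta$-jumps with $\beta_n\in I$.*
2. *For almost every data set and every $N\geq3$, the uniform solution loses stability at a simple symmetry breaking point. Slow annealing leaves it along an orbit with isotropy $S_{N-1}$.*
3. *For almost every data set with two stimuli and any number of responses, the hypotheses of Corollary 12 hold. In particular, the order $N$ in part 1 is attained.*
4. *For almost every $2\times2$ data set there is a regular evolution on every interval $[0,\beta_{\max}]$. For large $\beta_{\max}$, its total transfer $\kappa$ is positive and independent of $\beta_{\max}$.*

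**Proof.** *Part 1.* Put $L=-\log\min p(x|y)$. Subtracting (12) for two classes shows that $w=\log(z_{\nu y}/z_{\nu' y})$ satisfies $|\dot w+w|\leq\beta L$. So $|w|\leq\beta_{\max}L$ at every output. For $\eta$ small, independently of $N$, the perturbed point has $|w|\leq\beta_{\max}L+1$, and the flow preserves this bound.

Since $z_{\nu y}$ has mean 1 over $\nu$, all classes stay in a compact set independent of $N$. The flow is an analytic gradient flow, so each step converges by Łojasiewicz's theorem. Apply Lemma 18 and Theorem 16.

*Part 2.* In the direction $(z_yu_y)_y$, the Hessian of $f$ is

$$m(z)\big(-E\,u(Y)^2+\beta\operatorname{Var}E[u(Y)|X]\big),$$

where $Y$ has law $\pi(z)$ and the channel is $p(x|y)$. Thus $\sigma$ has the sign of $\beta\rho(\pi)^2-1$, where $\rho$ is the maximal correlation. Write

$$p(x,y)=p(x)p(y)\Big(1+\sum_k\rho_ku_k(y)v_k(x)\Big),\qquad\rho_1\geq\rho_2\geq\dots\geq0,$$

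with centered orthonormal families $u_k$ and $v_k$. If $\rho_1$ is positive and simple, stability is lost at $\beta^*=\rho_1^{-2}$, the kernel is spanned by $u_1$, and $\partial_\beta\sigma>0$. Differentiating (2) gives

$$d^3f[u_1,u_1,u_1]=E\,u_1^3-\rho_1E\,v_1^3.$$

The data for which $\rho_1$ is zero or multiple, or this coefficient vanishes, form a semialgebraic set. It suffices to show that its complement is dense.

First increase $\rho_1$ slightly. Next perturb $p(y)$ and orthonormalize again, so that $E\,u_1^3\neq0$. This is possible because the third central moment of a nonconstant function is a nonzero polynomial in $p(y)$. The cubic coefficient now vanishes for at most one value of $\rho_1$, which we avoid. Corollary 6 gives the last assertion.

*Part 3.* Put $s_y=p(X=1|y)$, $r_0=E_ps$ and $V=\operatorname{Var}_ps$, and work at $\beta=\beta^*=r_0(1-r_0)/V$. For a law $\pi$ with $r=E_\pi s$,

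$$\beta\rho(\pi)^2-1=\frac{\beta E_\pi s^2-(\beta-1)r^2-r}{r(1-r)}. \tag{14}$$

The derivative of (14) at $p$ in a direction $\pi-p$ is $E_\pi Q(s)$, where $Q$ is a strictly convex quadratic with $E_pQ=0$.

At the uniform state $\tilde\lambda=0$. By (12), equation (8) preserves the surface $\log z_y=\tau_0+\tau s_y$. On it $\pi=\pi_\tau\propto pe^{\tau s}$, and

$$\dot\tau=\Phi(\tau):=\beta\big(\operatorname{logit}r(\tau)-\operatorname{logit}r_0\big)-\tau,\qquad \Phi'(\tau)=\beta\rho(\pi_\tau)^2-1,$$

where $r(\tau)=E_{\pi_\tau}s$. The coordinate $\tau_0$ relaxes linearly to a function of $\tau$.

We have $\Phi(0)=\Phi'(0)=0$. By part 2, $\Phi''(0)=E_p[Qs]$ is nonzero for almost every data set. Exchanging the stimuli if necessary, assume that it is positive. Since $\operatorname{logit}r$ is bounded, $\Phi$ has a first positive zero $\tau_1$, and the escape orbit converges to the corresponding point. This point is stable if the zero is simple.

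To prove simplicity for almost every data set, put $\Delta=r(\tau)-r_0$ and $\psi(r)=r(1-r)$. Then

$$\Phi/\beta^*=\operatorname{logit}(r_0+\Delta)-\operatorname{logit}r_0-\tau V/\psi(r_0).$$

Vary the data in two ways. First scale $s-r_0$ by a factor and divide $\tau$ by it. Second, add a constant to $s$. The two derivatives are

$$\frac{\Delta}{\psi(r)}-\frac{\tau V}{\psi(r_0)}\qquad\text{and}\qquad\frac1{\psi(r)}-\frac1{\psi(r_0)}+\frac{\tau V\psi'(r_0)}{\psi(r_0)^2}.$$

If both vanish, then $\psi(r)=\psi(r_0)+\Delta\psi'(r_0)$. This forces $\Delta=0$, and hence $\tau=0$. So $\Phi/\beta^*$ is a submersion in $\tau$ and the data jointly, away from $\tau=0$. By parametric transversality, for almost every data set all nonzero zeros of $\Phi$ are simple.

It remains to check the relief. Moving weight to the target displaces the law of the source in the direction $p-\pi_{\tau_1}$. Locally $\sigma$ is a positive smooth multiple of (14), so $\Lambda$ has the sign of $E_p[Qe^{\tau_1s}]$.

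The quadratic $Q$ has two distinct real roots, because $E_pQ=0$ and $E_p[Qs]\neq0$. Let $c_0+c_1s$ interpolate $e^{\tau_1s}$ at these roots. Then $c_1>0$, and by convexity $e^{\tau_1s}-c_0-c_1s$ has the sign of $Q$. Therefore

$$E_p[Qe^{\tau_1s}]\geq c_1E_p[Qs]>0.$$

So Corollary 12 applies. Its transfers have size bounded below, and there are of order $N$ of them in every subinterval just past $\beta^*$.

*Part 4.* Use the coordinates $m$ and $w=\pi_1(z)$, and write $p=p(y_1)$. Let $r(w)=s_1w+s_2(1-w)$ and $G(w)=H(w)-\beta H(r(w))$, where $H$ is the binary entropy. Then

$$f-\lambda\cdot z=-m\log m+m\big(G(w)-\alpha w-\alpha_0\big),$$

where $(\alpha,\alpha_0)$ is an invertible affine function of $\lambda$. Phases satisfy $G'(w)=\alpha$ and $m\propto e^{G(w)-\alpha w}$. Equation (8) gives $\frac{d}{dt}\operatorname{logit}w=G'(w)-\alpha$.

Both $\sigma$ and $G''$ have the sign of

$$\beta(s_1-s_2)^2w(1-w)-r(w)(1-r(w)).$$

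For $\beta\geq\beta^*>1$ this is a concave quadratic, negative at 0 and 1. By part 2, for almost every data set it has two simple roots $w_-<w_+$, which move apart as $\beta$ increases. Relabel the responses so that $p=w_-(\beta^*)$.

For each $\alpha\in[G'(w_-),G'(w_+)]$ there are unique phases $w_1\leq w_-$ and $w_2\geq w_+$. The constraint determines the weight $\theta$ of the second:

$$\frac{\theta}{1-\theta}=\frac{(p-w_1)\,m_1}{(w_2-p)\,m_2}. \tag{15}$$

As $\alpha$ increases, both $w_j$ decrease, and $\log(m_1/m_2)$ has derivative $w_2-w_1>0$. Hence $\theta$ increases strictly from $\Theta_-(\beta)$ to $\Theta_+(\beta)$. These two functions are continuous, with $0\leq\Theta_-<\Theta_+<1$, and $\Theta_-$ vanishes only at $\beta^*$.

The states with $\Theta_-<\theta<\Theta_+$ are stable. At either endpoint one phase is a fold, and the scalar equation for $w$ shows that its escape orbit ends at the other phase. Near an endpoint, parametrize the states by the coordinate $w_i$ of the source. Then $\alpha$ is stationary at the fold, and (15) gives $d\theta/dw_i<0$. So removing weight from the source moves it away from $(w_-,w_+)$ at a nonzero rate. The relief is therefore positive.

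Let $\theta(\beta)$ start from 0 at $\beta^*$ and change only as required to stay in $[\Theta_-,\Theta_+]$. This is the play operator [10]. On a bounded interval it passes from one boundary to the other finitely often, so it defines a regular evolution. Its total transfer is the variation of $\theta$.

Finally, as $\beta\to\infty$ we have $w_-\to0$ and $w_+\to1$, while $G''\to\infty$ on compact subsets of $(0,1)$. At the lower endpoint,

$$\log(m_2/m_1)=\int_{w_-}^{w_2}\big(G'(w)-G'(w_-)\big)\,dw\to\infty.$$

So $\Theta_-\to0$ by (15), and likewise $\Theta_+\to1$. Once $\Theta_-<\frac12<\Theta_+$ holds permanently, $\theta$ can move only toward $\frac12$. It is therefore eventually constant. □

The hypotheses of Corollary 12 persist under small changes of the data, and splitting a stimulus into proportional copies does not change $f$. By part 3, cascades therefore occur on a nonempty open set of data for all alphabet sizes at least 2.

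## 7. BIFURCATION STRUCTURE

We return to the questions of [14]. At a simple symmetry breaking point, no bifurcating branch contains local maximizers just past the loss of stability. Slow annealing must jump, and the quadratic term makes it leave by separating one class. This is why $S_{N-1}$ is selected over $S_m\times S_n$ with $m,n>1$.

For large $N$ and positive relief, the separated classes join one another. The groups $S_{N-n}\times S_n$ then do appear, one transfer at a time, and a regular evolution has $\kappa N+O(1)$ bifurcations. At a rigid value of $\beta$, the number of distinct classes in a compact set is bounded independently of $N$. So for large $N$ the chain does not reach $S_1$ there.

Three restrictions remain. Theorem 16 does not count jumps smaller than $\delta$. For Information Distortion, we have not shown that the exceptional set $\mathcal E$ can be removed. Theorem 11 does not describe the limit when the relief is negative, or when several phases are critical at once. The upper bound of Theorem 16 still applies in both of these cases.

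## REFERENCES

1. Agmon, S. (2023). The Information Bottleneck's ordinary differential equation: first-order root-tracking for the IB. arXiv:2306.09790.
2. Andrews, G., and Ball, J. M. (1982). Asymptotic behaviour and changes of phase in one-dimensional nonlinear viscoelasticity. *J. Differential Equations* **44**, 306–341.
3. Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* **93**, 252–268.
4. van den Dries, L., and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540.
5. Fiedler, B., Haugland, S. W., Kemeth, F. P., and Krischer, K. (2021). Global heteroclinic rebel dynamics among large 2-clusters in permutation equivariant systems. *SIAM J. Appl. Dyn. Syst.* **20**, 1277–1319.
6. Field, M. J. (2007). *Dynamics and Symmetry*. Imperial College Press, London.
7. Gedeon, T., Parker, A. E., and Dimitrov, A. G. (2012). The mathematical structure of information bottleneck methods. *Entropy* **14**, 456–479.
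8. Golubitsky, M., and Guillemin, V. (1973). *Stable Mappings and Their Singularities*. Springer, New York.
9. Golubitsky, M., and Stewart, I. (2002). *The Symmetry Perspective*. Birkhäuser, Basel.
10. Krasnosel'skii, M. A., and Pokrovskii, A. V. (1989). *Systems with Hysteresis*. Springer, Berlin.
11. Mielke, A., and Truskinovsky, L. (2012). From discrete visco-elasticity to continuum rate-independent plasticity: rigorous results. *Arch. Ration. Mech. Anal.* **203**, 577–619.
12. Park, S., and Pego, R. L. (2023). Convergence and nonconvergence in a nonlocal gradient flow. arXiv preprint.
13. Parker, A. E., Dimitrov, A. G., and Gedeon, T. (2010). Symmetry breaking in soft clustering decoding of neural codes. *IEEE Trans. Inform. Theory* **56**, 901–927.
14. Parker, A. E., and Gedeon, T. (2004). Bifurcation structure of a class of $S_N$-invariant constrained optimization problems. *J. Dynam. Differential Equations* **16**, 629–678.
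15. Puglisi, G., and Truskinovsky, L. (2002). Rate independent hysteresis in a bi-stable chain. *J. Mech. Phys. Solids* **50**, 165–187.
16. Shilnikov, L. P., Shilnikov, A. L., Turaev, D. V., and Chua, L. O. (1998). *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, Singapore.
17. Tougeron, J.-C. (1972). *Idéaux de fonctions différentiables*. Springer, Berlin.
18. Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9**, 1051–1094.
19. Zilber, B. (2003). Raising to powers in algebraically closed fields. *J. Math. Log.* **3**, 217–238.
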